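\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb{A}}
\newcommand{\I}{\mb{I}}
\newcommand{\J}{\mb{J}}
\newcommand{\K}{\mb{K}}
\newcommand{\M}{\mb{M}}
\newcommand{\W}{\mb{W}}
\newcommand{\Sig}{\mb{\Sigma}}
\newcommand{\Del}{\mb{\Delta}}
\newcommand{\ve}{\mb{e}}
\newcommand{\vu}{\mb{u}}
\newcommand{\vw}{\mb{w}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\JR}{\widehat{\J}^{\mathrm{Relax}}}
\newcommand{\PhiR}{\Phi^{\mathrm{Relax}}}
\newcommand{\PhiG}{\Phi^{\mathrm{GML}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

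\title{Exact Worst-Case Efficiency and Finite-Sample Error of Distributed Estimation in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the precision matrix of a Gaussian graphical model with known graph when each node uses only the data within $k$ hops. Meng, Wei, Wiesel and Hero introduced the relaxed maximum marginal likelihood (RMML) estimator for this task. For $p$ variables and $T$ samples they bounded its squared Frobenius error by $O(r\log p/T)$, where $r$ is the total size of the local problems. We replace this bound by one with the exact leading term, and we determine how that term compares with centralized estimation. In the classical regime, the worst-case efficiency of the $k$-hop estimator for the edge parameters of a node, over all graphs and all models with condition number at most $\kappa$, is exactly $\tanh^2((k-\frac12)\beta)$, where $\cosh\beta=(\frac{\kappa+1}{\kappa-1})^2$. No estimator using $k$-hop data has a better guarantee. In Frobenius loss the relative excess risk is $O(e^{-2k\beta})$, and this exponent is optimal already on graphs of degree four. In the high-dimensional regime, we show that the classical formula for the mean squared error remains valid, with an explicit remainder, once $T$ exceeds a constant multiple of a local parameter count. No relation between $T$ and $p$ is needed. For bounded degree and condition number, a radius of order $\log T$ attains the centralized Cram\'er--Rao value up to a factor $1+o(1)$, uniformly in $p$.
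\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) describes the dependence among many variables through a sparse precision matrix~\cite{lauritzen}. When the graph is known, the global maximum likelihood (GML) estimator is asymptotically efficient, but it couples the data of all nodes. In a large network one would rather have each node estimate its own parameters from nearby measurements. This paper determines the statistical price of doing so.

Wiesel and Hero~\cite{wiesel} studied estimators based on immediate neighbors, and Liu and Ihler~\cite{liu} studied ways of combining local pseudo-likelihood estimates. Meng, Wei, Wiesel and Hero~\cite{meng} introduced the relaxed maximum marginal likelihood (RMML) estimator, which allows neighborhoods of any radius $k$. They identified its asymptotic mean squared error (MSE) for fixed dimension $p$. They also showed that this error is nonincreasing in $k$, as Massam and Wang~\cite{massam13} had first done for discrete models. Their high-dimensional theorem bounds the squared error from $T$ samples by a multiple of $r\log p/T$, where $r$ counts the parameters of all local problems.

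These results leave two gaps. Monotonicity does not say how close a given radius comes to the GML estimator, although the experiments in~\cite{meng} show two hops coming very close. Moreover, $r$ grows with the neighborhoods, so the high-dimensional bound deteriorates while the estimator improves.

We close both gaps. In the classical regime we find the exact worst-case efficiency of $k$-hop estimation as a function of $k$ and the condition number, and we show that RMML attains it. In the high-dimensional regime we prove two-sided bounds, in mean square and with high probability, whose leading term is the classical MSE. Together they give
\[
\Ex\|\JR-\J\|_F^2\le\Big(\coth\big((k-\tfrac12)\beta\big)+\eta\Big)^2\,\frac{\PhiG}{T},
\qquad \cosh\beta=\Big(\frac{\kappa+1}{\kappa-1}\Big)^2 .
\]
Here $\PhiG/T$ is the centralized Cram\'er--Rao value and $\kappa$ bounds the condition number. The term $\eta$ is $O(T^{-1/2})$, with a constant that depends on $\kappa$ and the neighborhood sizes but not on $p$.

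Among later works, Mizrahi, Denil and de Freitas~\cite{mizrahi} gave general conditions for consistency of distributed estimators. Massam and Wang~\cite{massam15} showed that local marginal and conditional estimates coincide in discrete models, and derived rates there. Li, Gao and Massam~\cite{li} treated a Bayesian version of RMML for colored GGMs and obtained squared error $O(p\log^2p/T)$ for local models of bounded size. Le and Zhong~\cite{le} studied a columnwise estimator for a known graph. Efficiency comparisons for local likelihoods go back to Besag's calculations for particular Gaussian fields~\cite{besag}; see also the variance orderings in~\cite{liang} and the bounds through functional inequalities in~\cite{koehler}. We know of no earlier result that gives the optimal dependence on the radius over general graphs, or a matching lower bound for all local estimators.

Our efficiency bound uses exponential conjugation, an idea of Combes and Thomas~\cite{combes}. We apply it to both indices of a symmetric matrix and find the range of weights for which the Fisher form stays positive. The lower bounds combine explicit graphs with the van Trees inequality~\cite{gill}. The finite-sample proof localizes the estimate by convexity, as in~\cite{rothman,meng}, but around a first-order approximation rather than the true parameter.

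Section~\ref{sec:bkgd} sets up the model and Section~\ref{sec:est} recalls the RMML estimator. Section~\ref{sec:analysis} states the results and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\medskip
\noindent\textbf{Notation.} We write $\langle\A,\W\rangle=\tr(\A^\top\W)$, and $\|\cdot\|$ for the Euclidean or spectral norm. For a symmetric set $F$ of index pairs, $\Sym(F)$ is the space of real symmetric matrices supported on $F$. Matrices indexed by a subset of the nodes are padded with zeros when necessary. For $\mb{Q}\succ0$ and symmetric $\W,\W'$, put $\langle\W,\W'\rangle_{\mb{Q}}=\tr(\W\mb{Q}\W'\mb{Q})$, with associated norm $\|\cdot\|_{\mb{Q}}$. The coordinate vectors are $\ve_i$. The letters $C,c$ denote positive absolute constants whose values may change.

\section{Background}
\label{sec:bkgd}

\subsection{Gaussian Graphical Models}

Let $\mathcal{G}=(V,E)$ be a known undirected graph on $p$ nodes with maximum degree $d$. Each edge appears in $E$ in both orders. Put $\Et=E\cup\{(i,i):i\in V\}$ and $s=|\Et|$. We observe $T$ independent samples of $\mb{x}\sim N(0,\Sig)$, where $\J=\Sig^{-1}\in\Sym(\Et)$, and we write $\widehat{\Sig}=T^{-1}\sum_t\mb{x}(t)\mb{x}(t)^\top$.

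Let $\lmax=\lambda_{\max}(\J)$, and let $\kappa>1$ be any upper bound on $\lambda_{\max}(\J)/\lambda_{\min}(\J)$. Define $\rho\in(0,1)$ and $\beta>0$ by
\begin{equation}
\rho=\frac{\kappa-1}{\kappa+1},\qquad \cosh\beta=\rho^{-2}.
\label{eq:beta}
\end{equation}

\subsection{Maximum Likelihood Estimation and Fisher Information}

The GML estimator minimizes $\langle\widehat{\Sig},\J'\rangle-\log\det\J'$ over positive definite $\J'\in\Sym(\Et)$. The Fisher information of one sample in a direction $\W$ is $\frac12\|\W\|_{\Sig}^2$. Define
\begin{equation}
v_F(\A)=\max_{0\ne\W\in\Sym(F)}\frac{\langle\A,\W\rangle^2}{\|\W\|_{\Sig}^2}.
\label{eq:v}
\end{equation}
Then $2v_{\Et}(\A)$ is the asymptotic variance of the GML estimate of $\langle\A,\J\rangle$. With $\A_{ij}=\frac12(\ve_i\ve_j^\top+\ve_j\ve_i^\top)$, the Cram\'er--Rao value for squared Frobenius loss is $\PhiG/T$, where
\[
\PhiG=2\sum_{(i,j)\in\Et}v_{\Et}(\A_{ij}).
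\]
The Cauchy--Schwarz inequality $|\langle\M,\W\rangle|\le\|\M\|_{\J}\|\W\|_{\Sig}$ shows that
\begin{equation}
v_F(\A)\le\|\M\|_{\J}^2\quad\text{for every symmetric $\M$ that agrees with $\A$ on $F$.}
\label{eq:dual}
\end{equation}

\section{Distributed Estimation in GGMs}
\label{sec:est}

\subsection{The RMML Estimator}

We recall the construction of~\cite{meng}. Node $i$ has a neighborhood $\cN_i$ that contains $i$ and its neighbors. The \emph{$k$-hop neighborhood} consists of the nodes at distance at most $k$ from $i$. The \emph{buffer} $\cB_i$ is the set of nodes in $\cN_i$ with a neighbor outside $\cN_i$, and $\cP_i=\cN_i\setminus\cB_i$ is the \emph{protected set}. Let $E_i^{\mathrm{Prot}}$ be the set of pairs in $\Et$ with at least one index in $\cP_i$, and put
\[
R_i=E_i^{\mathrm{Prot}}\cup(\cB_i\times\cB_i).
\]
By the Schur complement formula, $\K^i=(\Sig_{\cN_i,\cN_i})^{-1}$ belongs to $\Sym(R_i)$ and agrees with $\J$ on $E_i^{\mathrm{Prot}}$. Node $i$ computes
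\begin{equation}
\widehat{\K}^i=\mathop{\arg\min}_{\K\in\Sym(R_i),\ \K\succ0}\ \langle\widehat{\Sig}_{\cN_i,\cN_i},\K\rangle-\log\det\K ,
\label{eq:rmml}
\end{equation}
where the matrices are indexed by $\cN_i$. Row $i$ of $\JR$ is row $i$ of $\widehat{\K}^i$. One may then average $\JR$ with its transpose. This cannot increase the Frobenius error, so our upper bounds on that error also cover the averaged estimator.

\subsection{Known Guarantees}

In the notation~\eqref{eq:v}, the fixed-dimensional limit of $T\,\Ex\|\JR-\J\|_F^2$ is~\cite[Thm.~1]{meng}
\[
\PhiR=2\sum_{(i,j)\in\Et}v_{R_i}(\A_{ij}).
\]
Taking $\M=\A_{ij}$ in~\eqref{eq:dual} and $\W=\A_{ij}$ in~\eqref{eq:v} gives
\begin{equation}
\PhiR\le2\lmax^2s,\qquad \PhiG\ge\lambda_{\min}^2(\J)\,s .
\label{eq:crude}
\end{equation}
Let $r=\sum_i|R_i|$, $\overline R=\max_i|R_i|$ and $\overline\sigma=\max_i\Sig_{ii}$. The high-dimensional result~\cite[Thm.~3]{meng} states that, for $C_0\ge1$ and $T\ge(720\,C_0\lmax\overline\sigma)^2\,\overline R\log p$,
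\begin{equation}
\|\JR-\J\|_F\le720\,C_0\,\lmax^2\overline\sigma\sqrt{\frac{r\log p}{T}}
\label{eq:old}
\end{equation}
with probability at least $1-4p^{-2(C_0^2-1)}$.

\section{Analysis}
\label{sec:analysis}

\subsection{Efficiency: Classical Fixed-Dimensional Regime}

A \emph{row functional} at $i$ is a matrix $\A=\frac12(\ve_i\mb{a}^\top+\mb{a}\ve_i^\top)$, where $\mb{a}\ne0$ is supported on $i$ and its neighbors. It represents the parameter $\langle\A,\J\rangle=\sum_ja_j\J_{ij}$. We call it the \emph{diagonal functional} if $\mb{a}=\ve_i$, and an \emph{edge functional} if $a_i=0$. We put $\tau=0$ in the first case and $\tau=\frac12$ in the second.

\begin{theorem}[Efficiency of $k$ Hops]
\label{thm:eff}
Suppose that $\cN_i$ contains the $k$-hop neighborhood of $i$, where $k\ge1$.

(a) For the diagonal functional and every edge functional at $i$,
\begin{equation}
\tanh^2\big((k-\tau)\beta\big)\le\frac{v_{\Et}(\A)}{v_{R_i}(\A)}\le1 .
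\label{eq:eff}
\end{equation}

(b) Let $R_i^{l}$ be the relaxed edge set of the $l$-hop neighborhood, where $1\le l<k$. For every row functional at $i$,
\[
v_{R_i}(\A)-v_{\Et}(\A)\le\frac{v_{R_i^{l}}(\A)-v_{\Et}(\A)}{\cosh^2((k-l)\beta)} .
\]

If the hypothesis holds at every node, then
\begin{equation}
\PhiG\le\PhiR\le\coth^2\big((k-\tfrac12)\beta\big)\,\PhiG .
\label{eq:efffrob}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:eff}. The bounds involve neither $p$ nor the degrees. For $\kappa=4$, the guaranteed edge efficiencies at one, two and three hops exceed $0.47$, $0.97$ and $0.999$. By part (b), the second hop always leaves at most a fraction $\rho^4$ of the one-hop excess variance.

We next show that no other use of the same data has a better guarantee. For a sequence of estimators $\widehat a$ of $\langle\A,\J\rangle$, define the local asymptotic risk
\[
\mathrm{Risk}(\widehat a)=\lim_{\epsilon\downarrow0}\ \liminf_{T\to\infty}\ \sup_{\J'\in\Sym(\Et),\ \|\J'-\J\|_F\le\epsilon}T\,\Ex_{\J'}\big(\widehat a-\langle\A,\J'\rangle\big)^2 .
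\]
Define $\mathrm{Risk}(\widehat{\J})$ in the same way with squared Frobenius loss. Lemma~\ref{lem:local} in Appendix~\ref{app:hd} implies that the RMML estimate of a row functional has risk $2v_{R_i}(\A)$.

\begin{theorem}[Optimality Among Local Estimators]
\label{thm:lower}
Fix $\kappa>1$ and $k\ge1$.

(a) For each $\tau\in\{0,\frac12\}$ and $\delta>0$, there are a graph, a model $\J$ with condition number at most $\kappa$, a node $i$, and a functional $\A$ at $i$ of the corresponding type with the following property. Every estimator that uses only the samples in the $k$-hop neighborhood of $i$ satisfies
\[
\mathrm{Risk}(\widehat a)\ge\Big(\coth^2\big((k-\tau)\beta\big)-\delta\Big)\,2v_{\Et}(\A).
\]

(b) For every even $p\ge8k$, there are a $4$-regular graph on $p$ nodes and a model $\J$ with condition number $\kappa$ with the following property. If each diagonal entry $\widehat{\J}_{ii}$ uses only the samples in the $k$-hop neighborhood of $i$, then
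\[
\mathrm{Risk}(\widehat{\J})\ge\Big(1+\frac{\tanh\beta}{7\sinh(2k\beta)}\Big)\PhiG .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) shows that $\tanh^2((k-\tau)\beta)$ is exactly the best efficiency that can be guaranteed from $k$ hops. Part (b) puts no restriction on the off-diagonal estimates, so it allows any averaging or consensus on the edge parameters.

Since $\coth^2x=1+\sinh^{-2}x$, the bounds in~\eqref{eq:efffrob} and in part (b) are both $1+\Theta(e^{-2k\beta})$ for fixed $\kappa$. Hence the radius that is necessary and sufficient, in the worst case, for a relative excess MSE of at most $\delta$ is
\[
k=\frac{1}{2\beta}\log\frac1\delta+O_\kappa(1)\qquad(\delta\downarrow0).
\]
For large $\kappa$ we have $\beta\sim\sqrt{8/\kappa}$. By comparison, the decay bound of Demko, Moss and Smith~\cite{demko}, applied to a matrix such as $\J\otimes\J$ with condition number $\kappa^2$, has a decay length of order $\kappa$ rather than $\sqrt\kappa$.

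\subsection{Finite-Sample Error: High-Dimensional Regime}

The size of a local problem will be measured by
\[
m_i=|E_i^{\mathrm{Prot}}|+|\cB_i|,\qquad \overline m=\max_im_i .
\]
Unlike $|R_i|=|E_i^{\mathrm{Prot}}|+|\cB_i|^2$, this count omits the fill-in edges. Let $\omega$ be the largest number of neighborhoods that contain a common node, and put
\[
\nu_i=m_i\min\{m_i,\kappa^2(d+2)\},\qquad \nu=\sum_i\nu_i,\qquad \chi=\min\{p,\kappa\omega\}.
\]

\begin{theorem}[High-dimensional MSE with Exact Leading Term]
\label{thm:hd}
There are absolute constants $C,c>0$ such that the following holds for every graph, model and choice of neighborhoods. If $T\ge C\overline m$, then
\begin{equation}
\Big|\big(T\,\Ex\|\JR-\J\|_F^2\big)^{1/2}-\sqrt{\PhiR}\Big|\le C\lmax\sqrt{\frac{\nu}{T}} .
\label{eq:mse}
\end{equation}
Moreover, for every $t\ge1$, with probability at least $1-2e^{-t}-pe^{-cT}$,
\begin{equation}
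\Big|\sqrt T\,\|\JR-\J\|_F-\sqrt{\PhiR}\Big|\le C\lmax\Big(\sqrt{\frac{\nu}{T}}+\sqrt{\chi t}\Big).
\label{eq:tail}
\end{equation}
If every $\cN_i$ contains the $k$-hop neighborhood of $i$, then also
\begin{equation}
\Ex\|\JR-\J\|_F^2\le\Big(\coth\big((k-\tfrac12)\beta\big)+C\kappa\sqrt{\frac{\nu}{sT}}\Big)^2\,\frac{\PhiG}{T}.
\label{eq:main}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:hd}.

\medskip
\noindent\emph{Remarks:}

1) Theorem~\ref{thm:hd} contains~\eqref{eq:old} up to absolute constants, with no assumption on $\kappa$. Indeed $\lmax\overline\sigma\ge1$ and $\overline m\le\overline R$, and each of $s$, $\nu/T$ and $\chi$ is at most $r$. It suffices to take $t=2C_0^2\log p$ in~\eqref{eq:tail} and use~\eqref{eq:crude}.

2) Once $T\ge\max\{C\overline m,\nu/s\}$, the MSE is $O(\lmax^2s/T)$. Thus $r\log p$ is replaced by the number of parameters of the original model. For example, take two-hop neighborhoods in a $d$-regular graph of girth at least six, with $d\ge3$ and the spectrum of $\J$ in a fixed interval. Then~\eqref{eq:old} gives squared error $O(pd^4\log p/T)$ for $T\gtrsim d^4\log p$. Theorem~\ref{thm:hd} gives MSE $O(pd/T)$ for $T\gtrsim d^2$, with the exact constant when $T/d^2\to\infty$. For one hop, where~\eqref{eq:rmml} typically just inverts a sample covariance, the MSE can already be read from inverse Wishart moments.

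3) The condition $T\ge C\overline m$ has the right order on locally tree-like graphs. If $T<|\cB_i|$, then $\widehat{\Sig}_{\cB_i,\cB_i}$ is singular and~\eqref{eq:rmml} is unbounded below. For $k$-hop neighborhoods in a $d$-regular graph with $d\ge3$ and girth greater than $2k+1$, we have $|\cP_i|\le|\cB_i|$, and so $m_i\le3|\cN_i|\le6|\cB_i|$.

4) Fix $d$ and $\kappa$. For $k$-hop neighborhoods, $\overline m\le(d+1)^{k+1}$ and $\nu/s\le\kappa^2(d+2)\overline m$. Choose $k=\lceil\log T/(4\beta+\log(d+1))\rceil$. Then~\eqref{eq:crude}, \eqref{eq:efffrob} and~\eqref{eq:mse} give, as $T\to\infty$,
\[
\frac{T\,\Ex\|\JR-\J\|_F^2}{\PhiG}=1+O_{d,\kappa}\Big(T^{-2\beta/(4\beta+\log(d+1))}\Big).
\]
This holds uniformly over the graph and the model, however fast $p$ grows with $T$.

\section{Conclusion}
\label{sec:concl}

The worst-case efficiency of $k$-hop estimation in a GGM is an explicit function of $k$ and the condition number, and the RMML estimator attains it. The classical MSE formula for that estimator remains accurate at sample sizes governed by the local problems. Two points remain open. The exact constants in~\eqref{eq:eff} are approached on graphs of growing degree, so better constants may hold for a fixed degree. For the total Frobenius risk we have determined the optimal exponent but not the optimal prefactor.

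\begin{thebibliography}{99}

\bibitem{lauritzen} S.~Lauritzen, \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{wiesel} A.~Wiesel and A.~O. Hero, ``Distributed covariance estimation in Gaussian graphical models,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~1, pp.~211--220, 2012.

\bibitem{liu} Q.~Liu and A.~Ihler, ``Distributed parameter estimation via pseudo-likelihood,'' in \emph{Proc. ICML}, 2012.

\bibitem{meng} Z.~Meng, D.~Wei, A.~Wiesel, and A.~O. Hero, ``Marginal likelihoods for distributed parameter estimation of Gaussian graphical models,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014. arXiv:1303.4756.

\bibitem{massam13} H.~Massam and N.~Wang, ``Distributed parameter estimation of discrete hierarchical models via marginal likelihoods,'' arXiv:1310.5666, 2013.

\bibitem{mizrahi} Y.~D. Mizrahi, M.~Denil, and N.~de~Freitas, ``Distributed parameter estimation in probabilistic graphical models,'' in \emph{Proc. NIPS}, 2014. arXiv:1406.3070.

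\bibitem{massam15} H.~Massam and N.~Wang, ``A local approach to estimation in discrete loglinear models,'' arXiv:1504.05434, 2015.

\bibitem{li} Q.~Li, X.~Gao, and H.~Massam, ``Approximate Bayesian estimation in large coloured graphical Gaussian models,'' arXiv:1605.08441, 2016.

\bibitem{le} T.-M. Le and P.-S. Zhong, ``High-dimensional precision matrix estimation with a known graphical structure,'' \emph{Stat}, vol.~11, 2022.

\bibitem{besag} J.~Besag, ``Efficiency of pseudolikelihood estimation for simple Gaussian fields,'' \emph{Biometrika}, vol.~64, pp.~616--618, 1977.

\bibitem{liang} P.~Liang and M.~I. Jordan, ``An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators,'' in \emph{Proc. ICML}, 2008, pp.~584--591.

\bibitem{koehler} F.~Koehler, A.~Heckett, and A.~Risteski, ``Statistical efficiency of score matching: The view from isoperimetry,'' in \emph{Proc. ICLR}, 2023.

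\bibitem{combes} J.~M. Combes and L.~Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Comm. Math. Phys.}, vol.~34, pp.~251--270, 1973.

\bibitem{gill} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.

\bibitem{rothman} A.~Rothman, P.~Bickel, E.~Levina, and J.~Zhu, ``Sparse permutation invariant covariance estimation,'' \emph{Electron. J. Stat.}, vol.~2, pp.~494--515, 2008.

\bibitem{demko} S.~Demko, W.~F. Moss, and P.~W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol.~43, pp.~491--499, 1984.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:eff}}
\label{app:eff}

We need two lemmas. The first says that the Fisher form stays nonnegative under exponential weights of rate $\beta$.

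\begin{lemma}
\label{lem:weight}
Let $f:V\to\mathbb{Z}$ satisfy $|f(j)-f(j')|\le1$ for all $(j,j')\in E$. For every real symmetric $\W$,
\begin{equation}
\sum_{j,j'}e^{\beta(f(j)+f(j'))}\,\W_{jj'}\,(\Sig\W\Sig)_{jj'}\ge0 .
\label{eq:weight}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $\J=\J_0+\J_1+\J_1^\top$, where $\J_a$ keeps the entries with $f(j)-f(j')=a$. For $z\in\mathbb{C}$, define the Hermitian matrix
\[
\J(z)=\J_0+z\J_1+\bar z\J_1^\top .
\]
Let $\jmath=\sqrt{-1}$. Conjugation by the unitary matrix $\diag(e^{\jmath\phi f(j)})$ maps $\J(z)$ to $\J(e^{\jmath\phi}z)$. So the spectrum of $\J(z)$ depends only on $|z|$, and in particular $\J(-1)$ has the spectrum of $\J=\J(1)$. Since $(1+\rho)/(1-\rho)=\kappa$,
\[
\J(1/\rho)=\frac{(1+\rho)\J(1)-(1-\rho)\J(-1)}{2\rho}\succeq0 .
\]
Hence $\J(z)\succeq0$ whenever $|z|=1/\rho$.

Let $\mb{D}=\diag(e^{\beta f(j)/2})$. Then $\mb{D}\J\mb{D}^{-1}=\mb{S}+\mb{Z}$, where
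\[
\mb{S}=\J_0+\cosh(\beta/2)(\J_1+\J_1^\top),\qquad \mb{Z}=\sinh(\beta/2)(\J_1-\J_1^\top).
\]
The matrix $\mb{H}=\mb{S}+\jmath\mb{Z}$ equals $\J(z)$ for $z=\cosh(\beta/2)+\jmath\sinh(\beta/2)$. Here $|z|^2=\cosh\beta=\rho^{-2}$, so $\mb{H}\succeq0$.

Put $\mb{X}=\mb{D}\Sig\W\Sig\mb{D}$, so that $\mb{D}\W\mb{D}=(\mb{S}+\mb{Z})\mb{X}(\mb{S}-\mb{Z})$. We have $\tr(\mb{XSXZ})=0$, because $\mb{XSX}$ is symmetric and $\mb{Z}$ is skew-symmetric. The left side of~\eqref{eq:weight} therefore equals
\[
\tr(\mb{X}\,\mb{D}\W\mb{D})=\tr(\mb{XSXS})-\tr(\mb{XZXZ})=\tr(\mb{XHXH})=\|\mb{H}^{1/2}\mb{X}\mb{H}^{1/2}\|_F^2\ge0 .
\]
\end{IEEEproof}

Fix a row functional $\A$ at $i$ and drop the index $i$. Let $\W_F\in\Sym(F)$ represent $\langle\A,\cdot\rangle$ on $\Sym(F)$ in the inner product $\langle\cdot,\cdot\rangle_{\Sig}$. Then $\Sig\W_F\Sig$ agrees with $\A$ on $F$, and
\[
v_F(\A)=\|\W_F\|_{\Sig}^2=\langle\A,\W_F\rangle .
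\]

\begin{lemma}
\label{lem:markov}
The matrix $\Sig\W_R\Sig$ agrees with $\A$ on $\Et\cup(\cP^C\times\cP^C)$, where $\cP^C=V\setminus\cP$.
\end{lemma}

\begin{IEEEproof}
Let $\M=\Sig\W_R\Sig$ and $\mathcal{O}=V\setminus\cN$. Since $i\in\cP$, the matrix $\A$ vanishes on $\cP^C\times\cP^C$. Since $\cB\times\cB\subseteq R$, it follows that $\M_{\cB,\cB}=0$. The identities $(\J\Sig)_{\mathcal{O},\cN}=0$ and $\J_{\mathcal{O},\cP}=0$ give
\[
\Sig_{\mathcal{O},\cN}=-(\J_{\mathcal{O},\mathcal{O}})^{-1}\J_{\mathcal{O},\cB}\,\Sig_{\cB,\cN}.
\]
Thus $\Sig_{\cP^C,\cN}=\mb{F}\Sig_{\cB,\cN}$ for some matrix $\mb{F}$. As $\W_R$ is supported on $\cN\times\cN$, we obtain $\M_{\cP^C,\cP^C}=\mb{F}\M_{\cB,\cB}\mb{F}^\top=0$. All remaining pairs of $\Et$ lie in $E^{\mathrm{Prot}}\subseteq R$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:eff}]
Let $f(j)=\min\{\operatorname{dist}(i,j),k\}$. Nodes at distance less than $k$ are protected, so $f=k$ on $\cB$. Write $v=v_R(\A)$ and $v_*=v_{\Et}(\A)$, both of which are positive, and $\W_*=\W_{\Et}$. Lemma~\ref{lem:markov} gives $\langle\W_R,\W_*\rangle_{\Sig}=v_*$. Hence
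\begin{equation}
v-v_*=\|\W_R-\W_*\|_{\Sig}^2\ge0 .
\label{eq:gap}
\end{equation}

(a) Take $\W=a\W_R+b\W_*$. On $\Et$, the matrix $\Sig\W\Sig$ equals $(a+b)\A$. So the products $\W_{jj'}(\Sig\W\Sig)_{jj'}$ over $\Et$ sum to $(a+b)(av+bv_*)$. The nonzero ones lie on the support of $\A$, where $f(j)+f(j')=2\tau$.

The sum of the products over all pairs is $\|\W\|_{\Sig}^2=a^2v+2abv_*+b^2v_*$. The products outside $\Et$ therefore sum to $-ab(v-v_*)$. The nonzero ones lie in $\cB\times\cB$, where $f(j)+f(j')=2k$. With $\xi=e^{2(k-\tau)\beta}$, Lemma~\ref{lem:weight} yields
\[
(a+b)(av+bv_*)\ge\xi\,ab\,(v-v_*).
\]
Choose $a=v^{-1/2}$ and $b=v_*^{-1/2}$. The left side is then $ab(\sqrt v+\sqrt{v_*})^2$, so $\sqrt v+\sqrt{v_*}\ge\xi(\sqrt v-\sqrt{v_*})$. Equivalently,
\[
\sqrt{v_*/v}\ge\frac{\xi-1}{\xi+1}=\tanh\big((k-\tau)\beta\big).
\]
This proves~\eqref{eq:eff}. Summing over $\Et$ gives~\eqref{eq:efffrob}.

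(b) Put $\mb{X}=\W_R-\W_*$ and $\mb{X}'=\W_{R^l}-\W_*$. By~\eqref{eq:gap}, the two gaps are $g=\|\mb{X}\|_{\Sig}^2$ and $g'=\|\mb{X}'\|_{\Sig}^2$. The set $\cB$ lies outside the $l$-hop neighborhood. Lemma~\ref{lem:markov}, applied to that neighborhood, therefore shows that $\Sig\W_{R^l}\Sig$ agrees with $\A$ on $R$. Thus $\langle\W_{R^l},\W_R\rangle_{\Sig}=v$ and $\langle\mb{X}',\mb{X}\rangle_{\Sig}=g$.

For $\W=\mb{X}'+b\mb{X}$, the matrix $\Sig\W\Sig$ vanishes on $\Et$. Outside $\Et$, the matrix $\mb{X}'$ is supported where $f(j)+f(j')=2l$, and $\mb{X}$ is supported where $f(j)+f(j')=2k$. With $\xi=e^{2(k-l)\beta}$, Lemma~\ref{lem:weight} gives
\[
0\le\langle\mb{X}',\W\rangle_{\Sig}+\xi b\langle\mb{X},\W\rangle_{\Sig}=g'+bg+\xi b(1+b)g .
\]
The choice $b=-(1+\xi)/(2\xi)$ gives $g'\ge g(1+\xi)^2/(4\xi)=g\cosh^2((k-l)\beta)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

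\subsection{An Information Bound}

Suppose that $\widehat a$ uses only the samples on a set $\cN$. For $\Del\in\Sym(\Et)$, let $\dot{\K}$ be the derivative of $(\Sig_{\cN,\cN})^{-1}$ as $\J$ moves in the direction $\Del$. The Fisher information of $\mb{x}_{\cN}$ in this direction is $\mathcal{I}(\J)=\frac12\|\dot{\K}\|_{\Sig}^2$, which is continuous in $\J$.

For each small $\epsilon$, fix a smooth prior density $\pi_\epsilon$ with finite Fisher information, supported in the $\epsilon$-ball of $\Sym(\Et)$ around $\J$. The van Trees inequality~\cite{gill} in the direction $\Del$ reads
\[
\int\Ex_{\J'}\big(\widehat a-\langle\A,\J'\rangle\big)^2\pi_\epsilon(\J')\,d\J'
\ge\frac{\langle\A,\Del\rangle^2}{T\int\mathcal{I}\pi_\epsilon+\int(\partial_{\Del}\pi_\epsilon)^2/\pi_\epsilon}.
\]
Multiply by $T$, let $T\to\infty$, and then let $\epsilon\downarrow0$. This gives
\begin{equation}
\mathrm{Risk}(\widehat a)\ge\frac{2\langle\A,\Del\rangle^2}{\|\dot{\K}\|_{\Sig}^2}.
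\label{eq:vt}
\end{equation}
The prior does not depend on $\A$, $\Del$ or $\cN$. For a loss that is a sum of squared errors, the corresponding lower bounds may therefore be added. When $\cN=V$, the best direction gives $2v_{\Et}(\A)$.

\subsection{Two-Dimensional Blocks}

In a rotated basis, our examples are built from copies of $\mb{Q}=\big(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\big)$. Define
\[
q(x,y)=x^2+y^2-2\rho^2xy,\qquad
\mb{U}(x,y)=\frac{\mb{Q}\,\diag(x-\rho^2y,\ y-\rho^2x)\,\mb{Q}}{1-\rho^4}.
\]
The diagonal entries of $\mb{U}(x,y)$ are $x$ and $y$. Since $1-\rho^4=\tanh^2\beta$, direct multiplication gives
\begin{equation}
\|\diag(x,-y)\|_{\mb{Q}}^2=q(x,y),\qquad \|\mb{U}(x,y)\|_{\mb{Q}^{-1}}^2=q(x,y)\coth^2\beta .
\label{eq:block}
\end{equation}
If $2\mu_a=\rho^2(\mu_{a-1}+\mu_{a+1})$ for $0<a<l$, then
\begin{equation}
\sum_{a=0}^{l-1}q(\mu_a,\mu_{a+1})=\mu_0(\mu_0-\rho^2\mu_1)+\mu_l(\mu_l-\rho^2\mu_{l-1}).
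\label{eq:sum}
\end{equation}
By~\eqref{eq:beta}, the sequences $e^{\pm a\beta}$ solve this recurrence. In particular,
\begin{equation}
\mu_a=\frac{\cosh((l-a)\beta)}{\cosh(l\beta)}
\quad\text{gives}\quad
\sum_{a=0}^{l-1}q(\mu_a,\mu_{a+1})=\tanh\beta\,\tanh(l\beta).
\label{eq:mu}
\end{equation}

For a layer consisting of two nonadjacent nodes $j,j'$, put $\vu=(\ve_j+\ve_{j'})/\sqrt2$ and $\vw=(\ve_j-\ve_{j'})/\sqrt2$. Then $\vu\vu^\top+\vw\vw^\top$ is diagonal, while $\vw\vw^\top-\vu\vu^\top$ vanishes on $\Et$.

\subsection{Proof of Part (a)}

The models below depend on an integer $n$ and have spectrum in $[1-\rho-1/n,\ 1+\rho+1/n]$. For rational $\rho^2$, we show that the ratio of the bound~\eqref{eq:vt} to $2v_{\Et}(\A)$ is at least $\coth^2((k-\tau)\beta)-o(1)$ as $n\to\infty$. The theorem follows by running the construction with a slightly smaller $\rho$ whose square is rational, and taking $n$ large.

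\emph{Tails.} Let $\vw_0$ be a unit vector supported on a node set $\cD_0$. A \emph{tail of length $l\ge1$} at $\vw_0$ consists of new layers $\cD_1,\dots,\cD_{l-1}$ with two nodes each, a layer $\cD_l$ with $n$ nodes, and a last layer with one terminal node $z$. Consecutive layers, starting from $\cD_0$, are joined completely. The new layers have no internal edges. Let $\vu_a,\vw_a$ be the vectors of the two-node layers, and let $\vu_l=\mb{1}_{\cD_l}/\sqrt n$. Starting from the identity matrix, the tail adds to $\J$ the term
\[
\rho\sum_{a=0}^{l-1}(\vw_a\vu_{a+1}^\top+\vu_{a+1}\vw_a^\top)+\frac1n(\vu_l\ve_z^\top+\ve_z\vu_l^\top).
\]
Up to a perturbation of spectral norm $1/n$, the matrix $\J$ thus acts as $\mb{Q}$ on each of the orthogonal planes $(\vw_a,\vu_{a+1})$.

With $\mu_a$ as in~\eqref{eq:mu}, and with direct sums taken over these planes, define
\[
\M^{\mathrm{tail}}=\bigoplus_{a=0}^{l-1}\diag(\mu_a,-\mu_{a+1})+\frac{\mu_l}{n}\I_{\cD_l},
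\qquad
\W^{\mathrm{tail}}=\bigoplus_{a=0}^{l-1}\mb{U}(\mu_a,\mu_{a+1}).
\]
The matrix $\M^{\mathrm{tail}}$ agrees with $\vw_0\vw_0^\top$ on $\Et$, and
\[
\W^{\mathrm{tail}}-\vw_0\vw_0^\top-\mu_l\vu_l\vu_l^\top\in\Sym(\Et).
\]
Both matrices have Frobenius norm bounded in $n$, and $\|\I_{\cD_l}/n\|_F\to0$. By~\eqref{eq:block} and~\eqref{eq:mu},
\begin{equation}
\|\M^{\mathrm{tail}}\|_{\J}^2\to\tanh\beta\,\tanh(l\beta),\qquad
\|\W^{\mathrm{tail}}\|_{\Sig}^2\to\coth\beta\,\tanh(l\beta).
\label{eq:tailnorm}
\end{equation}

In each example, the $k$-hop neighborhood $\cN$ of $i$ consists of all nodes except the terminal ones. By the Schur complement formula, increasing $\J_{zz}$ at rate $n^2$ produces $\dot{\K}=\vu_l\vu_l^\top$. Call $\W$ \emph{admissible} if it is the sum of an element of $\Sym(\Et\cap(\cN\times\cN))$ and a linear combination of these matrices $\vu_l\vu_l^\top$. An admissible $\W$ equals $\dot{\K}$ for some $\Del$ with $\langle\A,\Del\rangle=\langle\A,\W\rangle$. By~\eqref{eq:dual} and~\eqref{eq:vt},
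\begin{equation}
\frac{\mathrm{Risk}(\widehat a)}{2v_{\Et}(\A)}\ge\frac{\langle\A,\W\rangle^2}{\|\W\|_{\Sig}^2\,\|\M\|_{\J}^2}
\label{eq:ratio}
\end{equation}
whenever $\W$ is admissible and $\M$ agrees with $\A$ on $\Et$.

\emph{The diagonal functional.} Attach one tail of length $k$ at $\ve_i$, with $\cD_0=\{i\}$. Take $\M=\M^{\mathrm{tail}}$ and $\W=\W^{\mathrm{tail}}$. Then $\langle\A,\W\rangle=1$, and by~\eqref{eq:tailnorm} the right side of~\eqref{eq:ratio} tends to $\coth^2(k\beta)$.

\emph{Edge functionals.} We use $\A=\frac12(\ve_i\vu^\top+\vu\ve_i^\top)$, where $(\ve_i,\vu)$ is a plane carrying a block $\mb{Q}$. On this plane,
\begin{equation}
\|\A+y\vu\vu^\top\|_{\mb{Q}}^2=\tfrac12(1+\rho^2)+2\rho y+y^2 .
\label{eq:root}
\end{equation}

For $k=1$, attach one tail of length one at $\ve_i$ and let $\vu=\vu_1$. Take $\M=\A-\rho(\vu\vu^\top-\I_{\cD_1}/n)$ and $\W=\mb{Q}\A\mb{Q}$. By~\eqref{eq:root}, the right side of~\eqref{eq:ratio} tends to $(1+\rho^2)/(1-\rho^2)=\coth^2(\beta/2)$.

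For $k\ge2$, put $\gamma=1/(1+\rho^2)$. Fix a positive even $n_0$ such that $h=n_0\gamma/(1+\gamma)$ is an integer. Join $i$ to every node of an $(h-1)$-regular graph on a set $\cD$ of $n_0$ nodes. Let $\vu=\mb{1}_{\cD}/\sqrt{n_0}$, and add $\rho(\ve_i\vu^\top+\vu\ve_i^\top)$ to $\J$. Define $\mb{\Gamma}$ on $\cD\times\cD$ to equal $1/n_0$ on $\Et$ and $-\gamma/n_0$ elsewhere. Then
\[
\mb{\Gamma}\vu=0,\qquad \|\mb{\Gamma}\|_F^2=\gamma,\qquad (\vu\vu^\top-\mb{\Gamma})_{\Et}=0,\qquad \vu\vu^\top+\mb{\Gamma}/\gamma\in\Sym(\Et).
\]
Write $\mb{\Gamma}=\sum_jg_j\vw^{(j)}\vw^{(j)\top}$, where the $\vw^{(j)}$ are orthonormal, supported on $\cD$ and orthogonal to $\vu$. Attach a separate tail of length $k-1$ at each $\vw^{(j)}$, with $\cD_0=\cD$. All the planes carrying a block $\mb{Q}$ are mutually orthogonal, and their number does not depend on $n$.

Set $b=\tanh(\beta/2)$ and $\theta=\tanh((k-1)\beta)$. We will use the identities
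\[
b=\gamma\tanh\beta,\qquad \rho^2=\frac{1-b^2}{1+b^2},\qquad \frac{b}{1+b^2}=\frac{\tanh\beta}{2},\qquad \frac{b+\theta}{1+b\theta}=\tanh\big((k-\tfrac12)\beta\big).
\]
The matrix $\M=\A+y\big(\vu\vu^\top-\sum_jg_j\M_j^{\mathrm{tail}}\big)$ agrees with $\A$ on $\Et$. For $y=-\rho/(1+b\theta)$, equations~\eqref{eq:tailnorm} and~\eqref{eq:root} give
\[
\|\M\|_{\J}^2\to\frac{1+\rho^2}{2}-\frac{\rho^2}{1+b\theta}=\frac{\tanh\beta}{2}\tanh\big((k-\tfrac12)\beta\big).
\]
Next take
\[
\W=\mb{Q}\big(\A+(y'-\rho)\vu\vu^\top\big)\mb{Q}+\frac{y'}{\gamma}\sum_jg_j\W_j^{\mathrm{tail}},
\]
where the first term acts on the plane $(\ve_i,\vu)$. The $\cD\times\cD$ block of $\W$ is $y'(\vu\vu^\top+\mb{\Gamma}/\gamma)$, so $\W$ is admissible. Moreover,
\[
\langle\A,\W\rangle=\frac{1-\rho^2}{2}+\rho y',\qquad \|\W\|_{\Sig}^2\to\frac{1-\rho^2}{2}+y'^2\Big(1+\frac\theta b\Big).
\]
For $y'=\rho b/(b+\theta)$, both right sides equal $\frac12\tanh\beta\,\coth((k-\frac12)\beta)$. The right side of~\eqref{eq:ratio} therefore tends to $\coth^2((k-\frac12)\beta)$. \hfill$\blacksquare$

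\subsection{Proof of Part (b)}

Arrange $n=p/2\ge4k$ two-node layers in a cycle indexed by $\mathbb{Z}/n\mathbb{Z}$, and join consecutive layers completely. This graph is $4$-regular. Let $\J$ act as $\mb{Q}$ on each plane $(\vw_a,\vu_{a+1})$. Its condition number is $\kappa$, its diagonal entries are $1$, and its edge entries are $\pm\rho/2$. By~\eqref{eq:dual},
\begin{equation}
\PhiG\le\sum_{(i,j)\in\Et}(\J_{ii}\J_{jj}+\J_{ij}^2)=p(6+\rho^2)\le7p .
\label{eq:7p}
\end{equation}
Let $\mb{E}_a$ be the identity matrix of layer $a$ divided by $\sqrt2$. By cyclic symmetry it suffices to study $\mb{E}_0$.

\emph{Global variance.} Put $\mu'_a=\sinh((n/2-a)\beta)/\sinh(n\beta/2)$ for $0\le a\le n$. Since $\mu'_0=1$ and $\mu'_n=-1$, the matrix $\bigoplus_{a=0}^{n-1}\diag(\mu'_a,-\mu'_{a+1})$ agrees with $\sqrt2\,\mb{E}_0$ on $\Et$. By~\eqref{eq:block} and~\eqref{eq:sum}, its squared $\J$-norm is $2\tanh\beta\coth(n\beta/2)$. Hence
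\[
2v_{\Et}(\mb{E}_0)\le2\tanh\beta\,\coth(2k\beta).
\]

\emph{Local variance.} The estimate $\langle\mb{E}_0,\widehat{\J}\rangle$ uses only the union $\cN$ of the layers $-k,\dots,k$. Take $\mu_a$ from~\eqref{eq:mu} with $l=k$. Let $\Del$ act as $\mb{U}(\mu_{|a|},\mu_{|a+1|})$ on $(\vw_a,\vu_{a+1})$ for $-k\le a<k$. On each of the ordered planes $(\vw_k,\vu_{k+1})$ and $(\vu_{-k},\vw_{-k-1})$, let it act as
\[
\mu_k\begin{pmatrix}1&1/(2\rho)\\1/(2\rho)&0\end{pmatrix},
\]
and let it vanish on the other planes. Every within-layer block of $\Del$ is a multiple of the identity, so $\Del\in\Sym(\Et)$. Also $\langle\mb{E}_0,\Del\rangle=\sqrt2$.

Under the precision matrix $\J+t\Del$, the components of $\mb{x}$ in different planes are independent. In each of the two boundary planes only the first coordinate is observed, because $n\ge2k+2$. Its marginal precision is
\[
1+t\mu_k-\Big(\rho+\frac{t\mu_k}{2\rho}\Big)^2,
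\]
which has derivative zero at $t=0$. So only the $2k$ interior planes contribute to $\dot{\K}$, and $\|\dot{\K}\|_{\Sig}^2=2\coth\beta\tanh(k\beta)$. The bound~\eqref{eq:vt} equals $2\tanh\beta\coth(k\beta)$.

\emph{Summation.} Extend $\mb{E}_0,\dots,\mb{E}_{n-1}$ to an orthonormal basis of $\Sym(\Et)$. The Frobenius loss is at least the sum of the squared errors along this basis. Since $v_{\Et}$ is a quadratic form, the sum of $2v_{\Et}$ over any orthonormal basis of $\Sym(\Et)$ equals $\PhiG$. Use the local bound for each $\mb{E}_a$, and the bound with $\cN=V$ for the other basis elements. This gives
\[
\mathrm{Risk}(\widehat{\J})-\PhiG\ge p\tanh\beta\,\big(\coth(k\beta)-\coth(2k\beta)\big)=\frac{p\tanh\beta}{\sinh(2k\beta)}.
\]
The claim follows from~\eqref{eq:7p}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:hd}}
\label{app:hd}

Order $\cN_i$ with the protected nodes first, and write $\K^i=\mb{L}_i^\top\mb{L}_i$ with $\mb{L}_i$ upper triangular. The matrix
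\[
\mb{G}_i=\mb{L}_i\,[\mb{x}_{\cN_i}(1),\dots,\mb{x}_{\cN_i}(T)]
\]
has independent standard normal entries. The scaled row error $\mb{y}_i=\sqrt T(\widehat{\K}^i-\K^i)\ve_i$ is a function of $\mb{G}_i$. We view it as a vector indexed by $i$ and its neighbors. The following lemma, proved in Appendix~\ref{app:local}, describes it.

\begin{lemma}
\label{lem:local}
If $T\ge Cm_i$, there are functions $\mb{h}_i$ and $\widetilde{\mb{y}}_i$ of $\mb{G}_i$ with the following properties.
\begin{enumerate}
\item[(i)] $\Ex(\mb{a}^\top\mb{h}_i)^2=2v_{R_i}(\A)$ for every row functional $\A=\frac12(\ve_i\mb{a}^\top+\mb{a}\ve_i^\top)$.
\item[(ii)] The function $\widetilde{\mb{y}}_i$ is $12\lmax$-Lipschitz with respect to the Frobenius norm, and $\mathbb{P}(\widetilde{\mb{y}}_i\ne\mb{y}_i)\le e^{-cT}$.
\item[(iii)] Both $\Ex\|\mb{y}_i-\mb{h}_i\|^2$ and $\Ex\|\widetilde{\mb{y}}_i-\mb{h}_i\|^2$ are at most $C\lmax^2\nu_i/T$.
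\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hd}]
We have $T\|\JR-\J\|_F^2=\sum_i\|\mb{y}_i\|^2$, and (i) gives $\sum_i\Ex\|\mb{h}_i\|^2=\PhiR$. The triangle inequality in $L^2$ and (iii) prove~\eqref{eq:mse}. Combining~\eqref{eq:mse} with~\eqref{eq:crude} and~\eqref{eq:efffrob} proves~\eqref{eq:main}.

For~\eqref{eq:tail}, put $\psi=(\sum_i\|\widetilde{\mb{y}}_i\|^2)^{1/2}$. The same triangle inequality gives
\[
\Big|(\Ex\psi^2)^{1/2}-\sqrt{\PhiR}\Big|\le C\lmax\sqrt{\nu/T}.
\]
Let $\mb{G}=\Sig^{-1/2}[\mb{x}(1),\dots,\mb{x}(T)]$. Then $\mb{G}_i=\mb{O}_i\mb{G}$, where $\mb{O}_i=\mb{L}_i(\Sig^{1/2})_{\cN_i,V}$ has orthonormal rows. Thus $\sum_i\mb{O}_i^\top\mb{O}_i\preceq p\I$. Since $\|\K^i\|\le\lmax$, we also have
\[
\sum_i\mb{O}_i^\top\mb{O}_i=\Sig^{1/2}\Big(\sum_i\K^i\Big)\Sig^{1/2}\preceq\omega\lmax\Sig\preceq\kappa\omega\I .
\]
By (ii), $\psi$ is therefore a Lipschitz function of the standard Gaussian matrix $\mb{G}$, with constant $\Lambda=12\lmax\sqrt\chi$.

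For such a function, the Gaussian Poincar\'e and concentration inequalities~\cite{blm} give $\operatorname{Var}\psi\le\Lambda^2$ and $\mathbb{P}(|\psi-\Ex\psi|>\Lambda\sqrt{2t})\le2e^{-t}$. Hence
\[
|\psi-(\Ex\psi^2)^{1/2}|\le\Lambda(1+\sqrt{2t})
\]
with probability at least $1-2e^{-t}$. Finally, (ii) shows that $\psi=\sqrt T\|\JR-\J\|_F$ outside an event of probability at most $pe^{-cT}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}

We drop the neighborhood index and put $n=|\cN|$, so that $n\le m$. We keep the index on $\nu_i$.

\emph{Step 1: Whitening.} Let $\mb{S}=\mb{G}\mb{G}^\top/T=\I+\mb{Z}$. The matrix $\widetilde{\K}=\mb{L}^{-\top}\widehat{\K}\mb{L}^{-1}$ minimizes
\[
\ell(\mb{X})=\langle\mb{S},\mb{X}\rangle-\log\det\mb{X}
\]
over the positive definite elements of $\mathbb{U}=\mb{L}^{-\top}\Sym(R)\mb{L}^{-1}$. This space contains $\I$. The minimizer exists and is unique when $\mb{S}\succ0$, which holds almost surely.

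Because $\mb{L}$ is upper triangular, this congruence maps $\Sym(\cB\times\cB)$ onto itself. Hence there is an orthogonal decomposition $\mathbb{U}=\mathbb{T}\oplus\Sym(\cB\times\cB)$. The elements of $\mathbb{T}$ have zero buffer block, and $\dim\mathbb{T}\le m$. Let $\Pi$ be the orthogonal projection onto $\mathbb{T}$. Put $\mb{H}=\Pi\mb{Z}$, and let $\mb{Y}$ be the buffer block of $\mb{Z}$, padded with zeros. We will use repeatedly that
\begin{equation}
\Ex\langle\mb{Z},\mb{D}\rangle^2=2\|\mb{D}\|_F^2/T\quad\text{for symmetric }\mb{D}.
\label{eq:iso}
\end{equation}

Define $\mb{h}=-\sqrt T\,\mb{L}^\top\mb{H}\mb{L}\ve_i$. The vector $\mb{L}\ve_i$ vanishes on $\cB$, so $\mb{L}\A\mb{L}^\top$ has zero buffer block for every row functional $\A$. Its projections onto $\mathbb{T}$ and onto $\mathbb{U}$ therefore coincide. By~\eqref{eq:v}, their squared norm is $v_R(\A)$. Since $\mb{a}^\top\mb{h}=-\sqrt T\langle\mb{Z},\Pi(\mb{L}\A\mb{L}^\top)\rangle$, property (i) follows from~\eqref{eq:iso}.

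\emph{Step 2: A deterministic expansion.} Consider the event
\[
\mathcal{E}=\{\|\mb{Z}\|\le\tfrac1{20},\ \|\mb{H}\|_F\le\tfrac1{20}\}.
\]
For symmetric $\mb{D}$ with $\|\mb{D}\|_F=1$, Bernstein's inequality gives $\mathbb{P}(|\langle\mb{Z},\mb{D}\rangle|>\frac1{40})\le2e^{-cT}$. Apply this to a $\frac12$-net of the unit sphere of $\mathbb{T}$, and to $\mb{D}=\vu\vu^\top$ with $\vu$ in a $\frac14$-net of the unit sphere of $\mathbb{R}^n$. The nets can be chosen with at most $5^m$ and $9^n$ points, and each norm is at most twice the maximum over its net. Thus $\mathbb{P}(\mathcal{E}^C)\le e^{-cT}$ for $T\ge Cm$.

On $\mathcal{E}$, put $\mb{S}_0=\I+\mb{Y}$ and $\mb{X}_1=\mb{S}_0^{-1}-\mb{H}\in\mathbb{U}$. The term $\mb{S}_0^{-1}$ fits the buffer covariance exactly, in the spirit of the equivalence of marginal and conditional estimates in~\cite{massam15}. We have $\|\mb{X}_1-\I\|\le\frac1{19}+\frac1{20}<\frac19$. Two applications of the resolvent identity give
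\[
\mb{X}_1^{-1}=\mb{S}_0+\mb{S}_0\mb{H}\mb{S}_0+\mb{S}_0\mb{H}\mb{X}_1^{-1}\mb{H}\mb{S}_0 .
\]
Since $\mb{YHY}=0$, the gradient of $\ell$ at $\mb{X}_1$ is
\[
\mb{S}-\mb{X}_1^{-1}=(\mb{Z}-\mb{Y}-\mb{H})-(\mb{YH}+\mb{HY})-\mb{S}_0\mb{H}\mb{X}_1^{-1}\mb{H}\mb{S}_0 .
\]
The first term is orthogonal to $\mathbb{U}$, and the second has zero buffer block. For the third, use $0\preceq\mb{H}\mb{X}_1^{-1}\mb{H}\preceq\frac98\mb{H}^2$ and $\|\mb{S}_0\|\le\frac{21}{20}$. The projection of the gradient onto $\mathbb{U}$ thus has norm at most
\[
g:=\|\Pi(\mb{YH}+\mb{HY})\|_F+2\|\mb{H}^2\|_F\le\tfrac1{100}.
\]

The function $\ell$ is $\frac14$-strongly convex on $\{0\prec\mb{X}\preceq2\I\}$. This set contains the Frobenius ball in $\mathbb{U}$ of radius $\frac14$ around $\mb{X}_1$. On the boundary of that ball, $\ell-\ell(\mb{X}_1)\ge-g/4+1/128>0$. So $\widetilde{\K}$ lies inside the ball, and strong convexity gives $\|\widetilde{\K}-\mb{X}_1\|_F\le4g$.

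Now $\mb{y}=\sqrt T\,\mb{L}^\top(\widetilde{\K}-\I)\mb{L}\ve_i$. Since $(\mb{S}_0^{-1}-\I)\mb{L}\ve_i=0$ and $\|\mb{L}\|^2\le\lmax$, we conclude that
\begin{equation}
\|\mb{y}-\mb{h}\|\le4\lmax\sqrt T\,g\qquad\text{on }\mathcal{E}.
\label{eq:rem}
\end{equation}

\emph{Step 3: The Lipschitz extension.} Let $\mb{G}$ and $\mb{G}'$ both lie in $\mathcal{E}$. Strong convexity and the two optimality conditions give
\[
\tfrac14\|\widetilde{\K}-\widetilde{\K}'\|_F^2\le\langle\mb{S}'-\mb{S},\widetilde{\K}-\widetilde{\K}'\rangle .
\]
Also,
\[
\|\mb{S}-\mb{S}'\|_F\le\frac{\|\mb{G}\|+\|\mb{G}'\|}{T}\,\|\mb{G}-\mb{G}'\|_F\le\frac{3}{\sqrt T}\|\mb{G}-\mb{G}'\|_F .
\]
Hence $\mb{y}$ is $12\lmax$-Lipschitz on $\mathcal{E}$. Kirszbraun's theorem extends it to a function $\widetilde{\mb{y}}$ on $\mathbb{R}^{n\times T}$ with the same constant. This proves (ii).

\emph{Step 4: A variance matrix.} Let $(\mb{D}_a)$ be an orthonormal basis of $\mathbb{T}$, and put $\mb{\Omega}=\sum_a\mb{D}_a^2\succeq0$. We claim that
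\begin{equation}
\|\mb{\Omega}\|_F^2\le\nu_i .
\label{eq:omega}
\end{equation}
Since $\|\mb{\Omega}\|_F^2\le\|\mb{\Omega}\|\tr\mb{\Omega}$ and $\|\mb{\Omega}\|\le\tr\mb{\Omega}\le m$, it suffices to prove $\|\mb{\Omega}\|\le\kappa^2(d+2)$.

For $\Del\in\Sym(E^{\mathrm{Prot}})$, let $\Psi(\Del)$ be $\mb{L}^{-\top}\Del\mb{L}^{-1}$ with its buffer block erased. Then $\Psi$ maps onto $\mathbb{T}$. The matrix $\mb{L}^\top\Psi(\Del)\mb{L}$ agrees with $\Del$ outside $\cB\times\cB$, so $\|\Del\|_F\le\lmax\|\Psi(\Del)\|_F$. Thus $\Psi$ is invertible and $\|\Psi^{-1}\|\le\lmax$.

Let $(\mb{E}_e)$ be the standard orthonormal basis of $\Sym(E^{\mathrm{Prot}})$. It satisfies $\sum_e\mb{E}_e^2\preceq(1+d/2)\I$. For a unit vector $\vu$, the number $\vu^\top\mb{\Omega}\vu$ is the squared Hilbert--Schmidt norm of the map $\mb{D}\mapsto\mb{D}\vu$ on $\mathbb{T}$. Therefore
\[
\vu^\top\mb{\Omega}\vu\le\lmax^2\sum_e\|\Psi(\mb{E}_e)\vu\|^2 .
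\]
Put $\mb{F}_e=\mb{L}^{-\top}\mb{E}_e\mb{L}^{-1}$, and let $\vu'$ be $\vu$ with its buffer coordinates erased. The vector $\Psi(\mb{E}_e)\vu$ agrees with $\mb{F}_e\vu$ on $\cP$ and with $\mb{F}_e\vu'$ on $\cB$. Hence
\[
\sum_e\|\Psi(\mb{E}_e)\vu\|^2\le\sum_e\big(\|\mb{F}_e\vu\|^2+\|\mb{F}_e\vu'\|^2\big)\le(d+2)\|\mb{L}^{-1}\|^4 .
\]
As $\|\mb{L}^{-1}\|^2=\|\Sig_{\cN,\cN}\|\le1/\lambda_{\min}(\J)$, this proves~\eqref{eq:omega}.

\emph{Step 5: The remainder on $\mathcal{E}$.} Write $\mb{H}=T^{-1}\sum_t\mb{H}_t$, with one independent centered term for each sample. By~\eqref{eq:iso}, $\Ex\mb{H}_1^2=2\mb{\Omega}$. Each coordinate $\langle\mb{H}_1,\mb{D}_a\rangle$ has fourth moment $12+48\tr\mb{D}_a^4\le60$, so $\Ex\|\mb{H}_1\|_F^4\le60m^2$. Expand $\tr\mb{H}^4$ and use $\tr(\mb{H}_1\mb{H}_2\mb{H}_1\mb{H}_2)\le\tr(\mb{H}_1^2\mb{H}_2^2)$. This gives
\[
\Ex\|\mb{H}^2\|_F^2\le\frac{60m^2}{T^3}+\frac{12\|\mb{\Omega}\|_F^2}{T^2}\le\frac{C\nu_i}{T^2},
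\]
where the last step uses~\eqref{eq:omega} and $m^2/T\le m\le\nu_i$.

For the other term of $g$, condition on the buffer rows $\mb{G}_{\cB}$ of $\mb{G}$, which determine $\mb{Y}$. If $\|\mb{Y}\|\le\frac1{20}$, then for every $\mb{D}\in\mathbb{T}$,
\[
\Ex\big[\langle\mb{Z},\mb{D}\rangle^2\mid\mb{G}_{\cB}\big]
=\frac{2\|\mb{D}_{\cP,\cP}\|_F^2+4\tr(\mb{D}_{\cP,\cB}\mb{S}_{\cB,\cB}\mb{D}_{\cB,\cP})}{T}
\le\frac{3\|\mb{D}\|_F^2}{T}.
\]
The $a$th coordinate of $\Pi(\mb{YH}+\mb{HY})$ is $\sum_b\langle\mb{Z},\mb{D}_b\rangle\langle\mb{Y},\mb{D}_a\mb{D}_b+\mb{D}_b\mb{D}_a\rangle$. The conditional bound, followed by~\eqref{eq:iso}, gives
\begin{align*}
\Ex\big[\|\Pi(\mb{YH}+\mb{HY})\|_F^2\,1_{\mathcal{E}}\big]
&\le\frac3T\sum_{a,b}\Ex\langle\mb{Y},\mb{D}_a\mb{D}_b+\mb{D}_b\mb{D}_a\rangle^2\\
&\le\frac{24}{T^2}\sum_{a,b}\|\mb{D}_a\mb{D}_b\|_F^2=\frac{24\|\mb{\Omega}\|_F^2}{T^2}.
\end{align*}
Thus $\Ex[g^21_{\mathcal{E}}]\le C\nu_i/T^2$. By~\eqref{eq:rem}, the event $\mathcal{E}$ contributes at most $C\lmax^2\nu_i/T$ to each expectation in (iii).

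\emph{Step 6: The complement of $\mathcal{E}$.} We check that $\mb{y}$, $\widetilde{\mb{y}}$ and $\mb{h}$ have $L^4$ norms at most $C\lmax T^3$.

For $\mb{h}$, this follows from $\Ex\|\mb{H}\|_F^4\le60m^2$ and $m\le T$. The Lipschitz function $\widetilde{\mb{y}}$ vanishes at any $\mb{G}_0$ with $\mb{G}_0\mb{G}_0^\top=T\I$, so $\|\widetilde{\mb{y}}\|\le12\lmax(\|\mb{G}\|_F+\sqrt{nT})$.

For $\mb{y}$, optimality of $\widetilde{\K}$ under scaling gives $\langle\mb{S},\widetilde{\K}\rangle=n$. Hence $\|\widetilde{\K}\|\le n\tr\mb{S}^{-1}$ and $\|\mb{y}\|\le\lmax\sqrt T(1+n\tr\mb{S}^{-1})$. Each diagonal entry of $\mb{S}^{-1}$ is distributed as $T$ divided by a chi-squared variable with $T-n+1$ degrees of freedom. Its fourth moment is bounded by an absolute constant when $T\ge Cm$.

By the Cauchy--Schwarz inequality, $\mathcal{E}^C$ contributes at most
\[
C\lmax^2T^6e^{-cT/2}\le C\lmax^2/T
\]
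to each expectation in (iii). Since $\nu_i\ge1$, the proof is complete. \hfill$\blacksquare$

\end{document}
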